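# THE CRITICAL SERIAL DEPENDENCE FOR CROSS-VALIDATED THRESHOLDING IN HIGH-DIMENSIONAL NONPARAMETRIC COVARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of a sparse covariance estimator is usually selected by splitting the sample at random, a practice widely regarded as invalid for time series. We show that its validity has a sharp boundary. We study hard thresholding of a kernel covariance estimator for a well-conditioned Gaussian sample of polynomially growing dimension, with Frobenius loss measured against the smoothed covariance matrix. Under sparsity and regularity conditions, if dependence inflates the variance of every entry by a factor uniformly below two, the selected threshold is asymptotically as good as the best one. If the factor is uniformly above two for almost all entries, the selected threshold tends to zero and thresholding gains nothing. For equally weighted AR(1) observations the boundary is $|\rho|=1/\sqrt3$. Under short memory, splitting into blocks of a suitable fixed length, without gaps, restores efficiency. In a two-group model we find how many persistent series it takes to spoil the selection. With known means and variances, we also show that a cross-validated bandwidth can be too large to remove the dependence. The results offer an explanation for a breakdown visible in the simulations of Zhang and Li.

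*Keywords and phrases:* Nonparametric covariance model, thresholding, cross-validation, serial dependence, phase transition.

## 1. Introduction

Covariate-dependent covariance matrices are often estimated from serially correlated data, such as asset returns. Building on [15, 7], Zhang and Li [16] proposed an estimator that smooths variances and correlations separately, thresholds the correlations, and shrinks the result. They proved consistency for dependent samples when the bandwidth tends to zero and the threshold is large enough. In their implementation, the bandwidth is selected by leave-one-out cross-validation, and the threshold by the random splitting rule of Bickel and Levina [2].

Their tables contain a striking pattern. In their Setting 1 with $n=500$ and AR(1) coefficient $\rho=0.3$, the error stays near 0.19 as the dimension $p$ goes from 50 to 500. This is almost the value for independent data. With $\rho=0.8$ the error rises from 0.69 to 2.08, nearly in proportion to $\sqrt p$. This raises three questions. First, is there a critical amount of dependence at which the tuning rule stops working? Secondly, how much is lost below it? Finally, kernel smoothing over independent covariates is known to weaken dependence [10], so why does it not help here?

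Existing theory does not settle these questions. For independent samples, Bickel and Levina [2, Theorem 4] proved asymptotic optimality of their rule over a grid, under a condition on the order of the oracle loss. Boileau et al. [4] treated finite collections of estimators, again for independent samples. For time series, Chen, Xu and Wu [6] posed the justification of cross-validated thresholds as an open problem. Other work avoids random splitting. Song [13] analyzed consecutive training and test segments, and Shu and Nan [12] inserted gaps. Zhang and Gao [17] use consecutive blocks and leave their justification open.

In this paper we answer the three questions for Gaussian samples satisfying the conditions of Section 3. Let $\nu$ be the variance of an entry of the kernel estimator divided by its variance under independence. The findings are as follows.

1. If $\nu$ is uniformly below 2, the selected threshold has loss $1+o_p(1)$ times the smallest loss over all thresholds. This holds although the test sample is correlated with the training sample at leading order.
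2. If $\nu$ is uniformly above 2 for almost all entries, the rule removes a vanishing fraction of them.
3. Suppose that $p^\alpha$ series have inflation $\nu>2$ and the rest are white noise independent of them. Then efficiency holds for $\alpha<(\nu+1)/(2\nu)$, and a power of $p$ is lost for larger $\alpha$.
4. For independent covariates with known means and variances, a small bandwidth makes $\nu<2$. However, when $p$ is at least of order $n$, cross-validation does not select a small bandwidth.

Two earlier phenomena are related to ours. Cross-validated regression bandwidths are distorted by correlated errors and can collapse [8, 9]. Penalized model selection breaks down when the penalty is less than half of Mallows' penalty [3]. The factor two in our second finding is a minimal penalty effect of this kind. The first finding, that nothing is lost up to the boundary, rests on an asymmetry in the risk of hard thresholding: false inclusions react much faster to the threshold than omissions do. This asymmetry is familiar from the normal means problem [1].

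Section 2 defines the procedure and Section 3 states the results. Section 4 compares them with the tables of [16], and Section 5 discusses their limits. The proofs are in the Appendix.

We write $\|A\|$, $\|A\|_{\max}$ and $\|A\|_{HS}$ for the spectral, maximum-entry and Hilbert–Schmidt norms, and $\|A\|_F^2=\|A\|_{HS}^2/p$. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $\ell=\log n$. The letter $e$ indexes the $p^2$ pairs $(j,k)$. Positive constants $c$ and $C$ may change from line to line.

## 2. Methodology

We observe $y_i=\mu(u_i)+x_i\in\mathbb R^p$, $1\le i\le n$. Given the covariates, $x_i$ has mean zero and covariance $\Sigma(u_i)=(\sigma_{jk}(u_i))$. Fix a point $u$, and let $w_i\ge0$ be the kernel weights at $u$, with $\sum w_i=1$. Put
$$s^2=\sum_i w_i^2,\qquad \bar\Sigma=\sum_iw_i\Sigma(u_i),\qquad \hat\Sigma_0=\sum_iw_i(y_i-\hat\mu(u_i))(y_i-\hat\mu(u_i))^T=(\hat\sigma_{jk}).$$
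Let $\hat q_1,\dots,\hat q_p$ be variance estimators, possibly with their own bandwidth. Thresholding the correlations and restoring the scale, as in [16, Section 2], gives
$$\hat\Sigma_0^{(t)}=\Big(\hat\sigma_{jk}\,I\big(|\hat\sigma_{jk}|>ts\sqrt{\hat q_j\hat q_k}\big)\Big),\qquad L(t)=\|\hat\Sigma_0^{(t)}-\bar\Sigma\|_F^2 .$$
Equal weights and $\hat q_j=1$ give the estimator of [2].

*Choice of the threshold.* Fix a block length $b$ and cut $\{1,\dots,n\}$ into $n_b=\lceil n/b\rceil$ consecutive blocks, the last possibly shorter. Choose $\lceil n_b/\ell\rceil$ blocks at random for testing, and use the rest for training. The rule of [2, 16] has $b=1$.

Renormalizing the weights within each part gives a training estimator $\hat\Sigma_1$ and a test estimator $\hat\Sigma_2$. Define $\hat\Sigma_1^{(t)}$ with the same $s$ as above, and let
$$J(t)=\|\hat\Sigma_1^{(t)}-\hat\Sigma_2\|_F^2 .$$
A fixed number of splits gives criteria $J_1,J_2,\dots$. Let $\hat t$ be the smallest minimizer over $t\ge0$ of $\sum_mJ_m(t)$, as in [2], or of $\sum_mJ_m(t)^{1/2}$, as in [16]. The results cover both choices.

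We call $\hat t$ *efficient* if $L(\hat t)/\inf_{t\ge0}L(t)\to1$ in probability. We say that $\hat t$ *collapses* if, in probability, $\hat t\to0$, $L(\hat t)/L(0)\to1$, and the fraction of entries set to zero tends to zero.

*The inflation factor.* Let $\gamma_e(i,i')=\operatorname{cov}(x_{ij}x_{ik},x_{i'j}x_{i'k})$, and write $i\sim i'$ if the two indices are in the same block. Define
$$d_e=s^{-2}\sum_{i\sim i'}w_iw_{i'}\gamma_e(i,i'),\qquad \nu_e=\frac{s^{-2}\sum_{i,i'}w_iw_{i'}\gamma_e(i,i')}{d_e}.$$
Thus $\nu_e$ compares the true variance of an entry with its variance if the blocks were independent.

The main example is
$$x_i=\Sigma(u_i)^{1/2}\varepsilon_i,\qquad \operatorname{cov}(\varepsilon_i,\varepsilon_{i'})=r_{i-i'}I_p,\qquad r_0=1,\qquad \Lambda=\sum_{k\ne0}r_k^2, \tag{2.1}$$
where $(r_k)$ is a fixed sequence and $(\varepsilon_i)$ is Gaussian and independent of the covariates. For AR(1) errors, $\Lambda=2\rho^2/(1-\rho^2)$.

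## 3. Theory

Except in Theorem 3.3, we condition on the covariates. Let $\theta_e=\bar\sigma_e/s$, where $\bar\sigma_e$ is an entry of $\bar\Sigma$. For $a=0,1,2$, let $S_a$ be $\hat\Sigma_a$ computed with the true mean. We assume the following for a constant $M\ge1$.

**(C1)** The vector $(x_1^T,\dots,x_n^T)^T$ is Gaussian, and the eigenvalues of its covariance matrix lie in $[1/M,M]$.

**(C2)** $n^{1/M}\le p\le n^M$, $s\le n^{-1/M}$ and $\max_iw_i\le Ms^2$.

**(C3)** $\zeta:=p^{-2}\sum_e(|\theta_e|\wedge1)\to0$. Also, $\sum_iw_i\sigma_e(u_i)^2\le n^{-1/M}$ whenever $|\theta_e|\le\ell^4$.

**(C4)** There are nonrandom $q_j\in[1/M,M]$ such that, with probability tending to one, $\|\hat\Sigma_a-S_a\|_{\max}\le sn^{-1/M}$ for $a=0,1,2$, and all variance estimators used satisfy $|\hat q_j-q_j|\le n^{-1/M}$.

Condition (C1) requires neither stationarity nor a separable covariance. The first part of (C3) says only that most entries are small relative to the noise. The second part excludes large entries that cancel within the window. After enlarging $M$, it holds if no entry changes sign. It also holds if the entries are uniformly Lipschitz and the window has polynomially small width. Condition (C4) is trivial for a known mean and $\hat q_j=1$. We verify it for kernel estimators at the end of the Appendix.

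**Theorem 3.1.** *Under (C1)–(C4), $\inf_tL(t)=o_p(L(0))$. Moreover, for any fixed $\eta>0$:*

*(i) if $\nu_e\le2-\eta$ for all $e$, then $\hat t$ is efficient;*

*(ii) if $\nu_e\ge2+\eta$ for all but $o(p^2)$ pairs, then $\hat t$ collapses.*

The proof shows that $\inf_tL(t)\ge cs^2$ with probability tending to one. Hence (i) also holds for the loss against $\Sigma(u)$ whenever $\|\bar\Sigma-\Sigma(u)\|_F=o(s)$.

The constant 2 has a simple interpretation. If a zero entry has training value $z$, its test value has conditional mean close to $(1-1/\nu)z$. Retaining the entry therefore changes the criterion by about $z^2(2-\nu)/\nu$ on average.

**Corollary 3.1.** *Assume (C1)–(C4).*

*(i) In model (2.1) with $b=1$ and $\Lambda<1$, $\hat t$ is efficient, whatever the covariates and weights.*

*(ii) In model (2.1), let $\Sigma$ be constant and $\sum_i(w_{i+1}-w_i)^2=o(s^2)$, with $w_i=0$ outside $\{1,\dots,n\}$. Then $\hat t$ is efficient if $\nu(b)<2$ and collapses if $\nu(b)>2$, where*
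$$\nu(b)=\frac{1+\Lambda}{\sum_{|k|<b}(1-|k|/b)\,r_k^2}.$$

*(iii) Without assuming (2.1), $\hat t$ is efficient whenever*
$$\max_i\sum_{i':|i'-i|>b}\|\operatorname{cov}(x_i,x_{i'})\|_{\max}^2\le\frac1{8M^2}.$$

Part (ii) includes equal weights. For AR(1) errors and $b=1$, it places the boundary at $|\rho|=1/\sqrt3$. For $\rho=0.8$ it gives $\nu(3)=2.14$ and $\nu(4)=1.82$, so blocks of four observations suffice. By (iii), blocks of length $b$ always suffice for $b$-dependent samples. In particular, ordinary random splitting is efficient for 1-dependent samples.

We next let the persistence differ between series.

**Theorem 3.2.** *Assume (C1), (C2) and (C4), with equal weights, $b=1$ and $q_j=1$. Let $\Sigma$ be a constant correlation matrix with at most $p^{o(1)}$ nonzero entries per row. Suppose that $\lfloor p^\alpha\rfloor$ coordinates, $0<\alpha<1$, follow (2.1) with $\nu=1+\Lambda>2$. Suppose that the other coordinates are independent of these and independent over time. Put $\alpha_*=(\nu+1)/(2\nu)$.*

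*If $\alpha<\alpha_*$, then $\hat t$ is efficient. If $\alpha>\alpha_*$, then*
$$\frac{L(\hat t)}{\inf_tL(t)}=p^{\,2\nu(\alpha-\alpha_*)/(\nu-1)+o_p(1)}.$$

Since $\alpha_*<3/4$, a group of $p^{3/4}$ series just above the boundary causes a polynomial loss. By Corollary 3.1, all $p$ series just below it cause no asymptotic loss.

Finally, we consider the bandwidth under the following conditions.

**(C5)** Model (2.1) holds with i.i.d. covariates on $[0,1]$. Their density, the spectral density of $(r_k)$ and the eigenvalues of $\Sigma(\cdot)$ are bounded away from zero and infinity. The mean is known, $\Sigma(\cdot)$ has unit diagonal, and $\hat q_j=1$. No entry of $\Sigma(\cdot)$ changes sign, its absolute row sums are at most $M$, and $n^{2/3}\le p\le n^M$.

**(C6)** The kernel $K\ge0$ is continuous, symmetric, integrable and nonincreasing on $[0,\infty)$, with $K(z)<K(0)$ for $z\ne0$. The set $\mathcal H\subset[n^{-1/3},\infty]$ has at most $\ell^M$ elements. It contains $\infty$, which gives equal weights.

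Let $W_{ii'}$ be the leave-one-out kernel weights at $u_i$, with $W_{ii}=0$. As in [16], $\hat h$ minimizes
$$\mathrm{CV}(h)=\frac1n\sum_i\Big\|\sum_{i'}W_{ii'}x_{i'}x_{i'}^T-x_ix_i^T\Big\|_F^2$$
over $\mathcal H$. The same bandwidth is then used in all splits. Define
$$V(h,u)=\frac{EK^2((u_1-u)/h)}{\{EK((u_1-u)/h)\}^2},\qquad V(h)=EV(h,u_2),\qquad \omega=\sup_{z,z'}\|\Sigma(z)^{1/2}-\Sigma(z')^{1/2}\|^2 .$$

The final estimator of [16] is
$$\hat\Sigma^{(st)}=\frac{\hat\beta^2\hat m I_p+\hat\alpha^2\hat\Sigma_0^{(\hat t)}}{\hat\alpha^2+\hat\beta^2}.$$
Here $\hat m=p^{-1}\operatorname{tr}\hat\Sigma_0^{(\hat t)}$ and $\hat\alpha=\|\hat\Sigma_0^{(\hat t)}-\hat mI_p\|_F$. The quantity $\hat\beta^2$ is the sum of $p^{-1}\sum_iw_i^2(x_{ij}x_{ik}-\hat\sigma_{jk})^2$ over the retained pairs.

**Theorem 3.3.** *Assume (C5) and (C6), let $b=1$, and fix $u\in[0,1]$.*

*(i) There is $h_0>0$ such that $\hat t$ is efficient for any nonrandom bandwidth in $[n^{-1/3},h_0]$. If $\Lambda<1$, it is also efficient at $\hat h$.*

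*(ii) $V(\hat h)\le(1+o_p(1))(1+3\Lambda\omega+4M\omega n/p)$. In particular, $1/\hat h=O_p(1)$ when $n/p$ is bounded.*

*(iii) If $\Lambda>1$, there is $\epsilon>0$ such that $\hat t$ collapses at $\hat h$ whenever $\omega(1+n/p)\le\epsilon$.*

*(iv) If $\Lambda>1$ and $\omega(1+n/p)\to0$, then at $\hat h$*
$$\|\hat\Sigma_0^{(\hat t)}-\Sigma(u)\|_F=(1+o_p(1))\sqrt{(1+\Lambda)p/n}.$$
*If also $p/n\to\infty$, the error of $\hat\Sigma^{(st)}$ is $(1+\Lambda)/(2+\Lambda)+o_p(1)$ times this quantity.*

There is no conflict with Theorem 3.3 of [16]. Parts (ii) and (iii) show that its hypotheses on the bandwidth and threshold can fail for the selected values.

## 4. Numerical studies

We ran no new simulations, and instead compare the theory with Tables 1 and 2 of [16]. In those settings $\Sigma(u)$ is $\exp(u/2)$ times a mildly varying correlation matrix, and the covariates are i.i.d. uniform on $[-1,1]$. We read the AR(1) errors as having unit variance, as the model in [16] requires.

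The value $\rho=0.3$ gives $\Lambda=0.20$, and $\rho=0.8$ gives $\Lambda=3.56$. For the latter, Theorem 3.3(iv) suggests the error $1.042\sqrt{4.556\,p/n}$, where 1.042 is the average of $\exp(u/2)$. This formula has no fitted constant.

**Table 1.** *Errors of the thresholded estimator reported in [16] for $n=500$.*

| $p$ | 50 | 100 | 150 | 300 | 500 |
|---|---|---|---|---|---|
| Setting 1, $\rho=0$ | 0.1814 | 0.1822 | 0.1827 | 0.1838 | 0.1845 |
| Setting 1, $\rho=0.3$ | 0.1902 | 0.1904 | 0.1918 | 0.1932 | 0.1932 |
| Setting 1, $\rho=0.8$ | 0.6859 | 0.9495 | 1.1566 | 1.6184 | 2.0834 |
| Setting 2, $\rho=0.8$ | 0.6723 | 0.9328 | 1.1367 | 1.5929 | 2.0525 |
| Formula, $\rho=0.8$ | 0.703 | 0.995 | 1.218 | 1.723 | 2.224 |

The reported errors at $\rho=0.8$ are within 8% of the formula. They fall below it by up to 15% for $n=200$ and 26% for $n=100$. At the largest ratio $p/n=5$, shrinkage multiplies the error by 0.80 in both settings, against the predicted 0.82.

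These simulations also estimate the means and variances, and their $\omega$ is not zero. The comparison is therefore supporting evidence for collapse, and is not an instance of the theorem.

## 5. Discussion and conclusion

Under our conditions, serial dependence costs the cross-validated threshold nothing asymptotically until it doubles the variance of the entries. Once it does so for almost all entries, the whole benefit of thresholding is lost. The remedy is inexpensive, since the blocks need only capture more than half of that variance.

Several restrictions remain. The proofs use Gaussianity, hard thresholding and Frobenius loss, and they are pointwise in $u$. We have not treated the critical case $\nu=2$. Theorem 3.3 assumes known means and variances and a bandwidth grid containing equal weights. It also suggests selecting the bandwidth after thresholding, a procedure that we have not analyzed.

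## APPENDIX A: PROOFS

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A pair $e$ is *weak* if $|\theta_e|\le\ell^4$, and *strong* otherwise. The diagonal pairs are strong, and there are at most $\zeta p^2$ strong pairs. Put $Z_a=S_a/s$ and $\hat Z_a=\hat\Sigma_a/s$. Since the number of splits is fixed, it suffices to establish each expansion for one split.

We use the bounded differences, Gaussian concentration and Gaussian Poincaré inequalities [5], and the Hanson–Wright and Chevet inequalities [14]. We also use the following consequence of [11, Lemma 2.3]. If $Y$ has mean zero, variance one, and $k$th cumulant at most $k!\Delta^{2-k}$ in absolute value for all $k\ge3$, then, as $\Delta\to\infty$,
$$P(Y>x)/\Phi(-x)=1+O((1+x^3)/\Delta),\qquad 0\le x\le\Delta^{1/3}. \tag{A.1}$$

By (C1), the variance formula for Gaussian quadratic forms gives the first two inequalities below. Wick's formula and the Cauchy–Schwarz inequality give the third:
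$$M^{-2}\sum a_i^2\le\operatorname{var}\Big(\sum a_ix_{ij}x_{ik}\Big)\le2M^2\sum a_i^2,\qquad \sum_{i'}|\gamma_e(i,i')|\le2M^2. \tag{A.2}$$

Let $X$ have rows $x_i^T$. For a diagonal matrix $D$ and $z\ge0$,
$$P\{\|DX\|>C\|D\|_{HS}+C\|D\|(\sqrt p+z)\}\le \exp(-z^2/2). \tag{A.3}$$
Indeed, adding an independent centered Gaussian matrix to $X$ makes its entries i.i.d. $N(0,M)$. Jensen's and Chevet's inequalities then bound $E\|DX\|$, and Gaussian concentration gives (A.3).

Let $\pi$ be the fraction of training blocks, so that $1-\pi\asymp1/\ell$. Define
$$v_{0e}^2=d_e\nu_e,\qquad v_{1e}^2=d_e(\pi^{-1}+\nu_e-1),\qquad \lambda_e=1-\frac{2d_e(\nu_e-1)}{v_{1e}^2}.$$
By (A.2), $d_e$ and $v_{0e}^2$ lie in $[M^{-2},2M^2]$. Hence
$$1\le v_{1e}/v_{0e}\le1+C/\ell,\qquad \lambda_e=(2-\nu_e)/\nu_e+O(1/\ell).$$

**Lemma A.1.** *Outside a set of splits of negligible probability, the following hold conditionally on the split, uniformly in $e$.*

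*(a) The training weights are at most $2w_i$, and the test weights are at most $C\ell w_i$.*

*(b) $\operatorname{var}Z_{1e}=v_{1e}^2+O(n^{-c})$ and $\operatorname{cov}(Z_{1e},Z_{2e})=(1-\lambda_e)v_{1e}^2/2+O(n^{-c})$.*

*(c) $EZ_{ae}=\theta_e+O(n^{-c})$ for weak $e$.*

*(d) $\max_{a,e}|Z_{ae}-\theta_e|\le C\ell^2$, except with negligible probability.*

*Proof.* Let $\chi_i$ indicate membership of the training set. First take the block labels to be independent Bernoulli($\pi$) variables. The actual split is obtained by conditioning on an event of probability at least $1/(n_b+1)$, and this preserves negligibility.

The squared block weights sum to at most $bs^2$. By (C2) and (A.2), changing one label changes each double sum below by at most $Cs^2$ times the weight of that block. The bounded differences inequality gives, except with negligible probability,
$$\sum w_i\chi_i=\pi+O(s\ell),$$
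$$\sum w_iw_{i'}\chi_i\chi_{i'}\gamma_e(i,i')=s^2d_e\{\pi+\pi^2(\nu_e-1)\}+O(s^3\ell),$$
$$\sum w_iw_{i'}\chi_i(1-\chi_{i'})\gamma_e(i,i')=s^2d_e\,\pi(1-\pi)(\nu_e-1)+O(s^3\ell).$$
These prove (a) and (b). The same inequality gives
$$\Big|\sum w_i(\chi_i-\pi)(\sigma_e(u_i)-\bar\sigma_e)\Big|\le Cs\ell\Big\{\sum w_i\sigma_e(u_i)^2\Big\}^{1/2}.$$
This proves (c) by (C3). It also shows that $|EZ_{ae}-\theta_e|\le C\ell^2$ for every $e$.

Finally, $Z_{ae}=\xi^TA\xi$ for a standard Gaussian vector $\xi$ and a symmetric matrix $A$. For $a=0,1$ we have $\|A\|_{HS}\le C$ and $\|A\|\le Cs$. For $a=2$ both bounds gain a factor $\ell$. The Hanson–Wright inequality gives (d). ∎

From now on we condition on such a split. Let $G_{ae}\sim N(\theta_e,v_{ae}^2)$ for $a=0,1$, and put $\psi_e(z)=\theta_e+(1-\lambda_e)(z-\theta_e)/2$.

**Lemma A.2.** *Each of the following statements holds with probability $1-O(n^{-c})$.*

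*(a) The sum of $(Z_{0e}-\theta_e)^2$ over strong pairs is $1+O(n^{-c})$ times the sum of $v_{0e}^2$ over those pairs.*

*(b) For weak $e$, let $f_e$ and $g_e$ be nonrandom functions vanishing outside $[-\ell^5,\ell^5]$ and on $(-z_e,z_e)$, where $z_e\ge0$. Let their supremum norms and Lipschitz constants be at most $\exp(2\sqrt\ell)$. Then, summing over weak pairs,*
$$\sum\{f_e(Z_{1e})+g_e(Z_{1e})Z_{2e}\}=\sum E\{f_e(G_{1e})+g_e(G_{1e})\psi_e(G_{1e})\}+O(n^{-c}\mathcal N),$$
*where $\mathcal N=p+\sum P(|G_{1e}|>z_e)$. The same holds for $Z_0$ and $G_0$, with $g_e=0$.*

*Proof.* We first compare the expectations in (b), dropping the subscript $e$. Write $Z_1=\xi^TA\xi$. Its $k$th cumulant is $2^{k-1}(k-1)!\operatorname{tr}A^k$, so (A.1) applies after standardization with $\Delta=c/s$.

Use (A.1) and Lemma A.1(b), (c) for $|z-\theta|\le\ell$, and the Hanson–Wright inequality otherwise. Uniformly in $z$, we obtain
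$$|P(Z_1>z)-P(G_1>z)|\le n^{-c}P(G_1>z)+\text{negligible},$$
and likewise for lower tails. Integrating against $f'$ on $\{|z|\ge z_e\}$ yields
$$|Ef(Z_1)-Ef(G_1)|\le n^{-c}P(|G_1|>z_e)+\text{negligible}. \tag{A.4}$$

Let $\kappa=\operatorname{cov}(Z_1,Z_2)/\operatorname{var}Z_1$, and write
$$Z_2-EZ_2-\kappa(Z_1-EZ_1)=\xi^TB\xi-\operatorname{tr}B$$
with $B$ symmetric. Then $\operatorname{tr}(AB)=0$ and $\|AB\|_{HS}\le Cs\ell$. Gaussian integration by parts gives
$$E\{g(Z_1)(\xi^TB\xi-\operatorname{tr}B)\}=2E\{g'(Z_1)\,\xi^TAB\xi\}.$$
Except with negligible probability, $|\xi^TAB\xi|\le Cs\ell^3$. By Lemma A.1(b), (c), we may therefore replace $Eg(Z_1)Z_2$ by $Eg(Z_1)\psi(Z_1)$, with an error of the form in (A.4). Applying (A.4) to $g\psi$ completes the comparison of expectations.

Next let $F$ be the random sum in (a) or (b), and let $D_a$ be its matrix of partial derivatives with respect to $Z_a$. Its gradient with respect to $X$ is
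$$s^{-1}\sum_a\Omega_aX(D_a+D_a^T),$$
where $\Omega_a$ is the diagonal matrix of weights for sample $a$. By (A.3) and Lemma A.1(a), $\|\Omega_aX\|\le C\ell s(1+s\sqrt p)$ except with negligible probability. The gradient has polynomially bounded moments, so the Poincaré inequality gives
$$\operatorname{var}F\le C\ell^2(1+ps^2)\sum_aE\|D_a\|_{HS}^2+\text{negligible}.$$

In (b), the partial derivatives for a pair vanish when $|Z_{1e}|<z_e$. The last sum is therefore at most $n^{o(1)}\mathcal N$. In (a), it is at most $C\mathcal N$ if $\mathcal N$ now denotes the number of strong pairs. In both cases $\mathcal N\ge p$, so
$$\operatorname{var}(F)/\mathcal N^2\le n^{o(1)}(p^{-1}+s^2).$$
Chebyshev's inequality finishes the proof. The argument for $Z_0$ in (b) is identical. ∎

For $G\sim N(\theta,v^2)$, define
$$R_\lambda(\tau)=\theta^2+E[\{\lambda G^2-(1+\lambda)\theta G\}I(|G|>\tau)],\qquad B(\tau)=\theta^2\Phi\Big(\frac{\tau-|\theta|}{v}\Big).$$
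Thus $R_1$ is the risk of hard thresholding. Also put $\Psi(x)=2\{x\phi(x)+\Phi(-x)\}$, which equals $E\{Y^2I(|Y|>x)\}$ for a standard normal $Y$.

**Lemma A.3.** *Let $v$, $1/v$ and $\lambda$ be bounded.*

*(a) $P(|G|>\tau)\le CR_1(\tau)$.*

*(b) Both $B(\tau)$ and $R_\lambda(\tau)-\lambda v^2\Psi(\tau/v)$ are $O((1+\tau^2)(|\theta|\wedge1))$.*

*Now let $\tau_0\to\infty$ and $\iota=I(|\theta|>\tau_0/2)$. Uniformly in $\theta$ and $\tau\ge\tau_0$:*

*(c) $R_\lambda(\tau)=B(\tau)+\lambda v^2\{\iota+\Psi(\tau/v)\}+o(B(\tau)+\iota+\Psi(\tau/v))$.*

*(d) Changing $\tau$ or $v$ by $O(\tau^{-1/3})$ changes $B(\tau)$ by $o(B(\tau)+\iota)$.*

*Proof.* By rescaling and symmetry, take $v=1$ and $\theta\ge0$. Write $G=\theta+Y$ and $x=\tau-\theta$. Then
$$R_\lambda(\tau)=\theta^2P(|G|\le\tau)+\lambda I_1-(1-\lambda)I_2,$$
where $I_1=EY^2I(|G|>\tau)$ and $I_2=\theta\{\phi(x)-\phi(\tau+\theta)\}=-\theta EYI(|G|\le\tau)$.

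Part (a) follows from $EY^2I(Y>z)\ge P(Y>z)/2$, which holds for every real $z$. For (b) with $\theta\le1$, note that $I_1$ is Lipschitz in $\theta$. For $\theta>1$, note that $\theta\le\tau+|Y|$ on the event $\{G\le\tau\}$.

For (c), log-concavity gives $\Phi(-\tau-\theta)/\Phi(x)\le\Phi(-\tau)/\Phi(\tau)$. The first term of $R_\lambda$ is thus $(1+o(1))B$. For the other terms there are three cases.

- If $\theta\le\tau^{-2}$, then $\iota=0$, $I_1=(1+o(1))\Psi(\tau)$ and $I_2=o(\Psi(\tau))$.
- If $\tau^{-2}<\theta\le\tau/2$, then $B\ge\theta^2/2$. Each of $I_1$, $I_2$ and $\Psi(\tau)$ is $o(\tau^{-4})$, and $\iota\le4\theta^2/\tau_0^2$. All four are therefore $o(B)$.
- If $\theta>\tau/2$, then $\iota=1$ and $\Psi(\tau)=o(1)$. The Cauchy–Schwarz inequality gives $0\le1-I_1\le\sqrt{3B}/\theta$. Since $\phi\le C\Phi^{3/4}$, we also have $I_2\le CB^{3/4}\theta^{-1/2}$. Both bounds are $o(1+B)$.

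For (d), the argument $x$ changes by $O((1+|x|)\tau^{-1/3})$. If $|x|\le\tau^{1/8}$, then $\log\Phi(x)$ changes by $O(\tau^{-1/12})$. If $x>\tau^{1/8}$, both values of $\Phi$ tend to one. If $x<-\tau^{1/8}$, then $\iota=1$ and $\theta\le C|x|^8$, so both values of $B$ tend to zero. ∎

Put $T=\ell^3$, $t_0=\{\log(1/\zeta)\}^{1/3}$ and $\tau_e(t)=t\sqrt{q_jq_k}$. Since $\zeta\ge1/p$, we have $t_0=O(\ell^{1/3})$. Define
$$U(t)=\sum_{\rm weak}\theta_e^2\,\Phi\Big(\frac{\tau_e(t)-|\theta_e|}{v_{0e}}\Big)+\sum_{\rm all}v_{0e}^2\,I(|\theta_e|>\tau_e(t_0)/2),$$
$$N_a(t)=\sum_{\rm weak}v_{ae}^2\Psi\Big(\frac{\tau_e(t)}{v_{ae}}\Big),\qquad N_*(t)=\sum_{\rm weak}\lambda_ev_{1e}^2\Psi\Big(\frac{\tau_e(t)}{v_{1e}}\Big).$$
Note that $U\ge cp$, $N_0\le N_1$ and $|N_*|\le CN_1$.

For $t\le t_0$, Lemma A.3(b) gives $U(t)=O(t_0^2\zeta p^2)$, whereas $N_0(t)\ge cp^2\exp(-Ct_0^2)$. Since $\zeta=\exp(-t_0^3)$,
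$$U(t)+t_0^2\zeta p^2=o(N_0(t))\qquad\text{uniformly in }t\le t_0. \tag{A.5}$$

**Lemma A.4.** *With probability tending to one, $J$ and $L$ are nondecreasing on $[T,\infty)$ and, uniformly in $t\in[0,T]$,*
$$ps^{-2}L(t)=(1+o(1))\{U(t)+N_0(t)\}, \tag{A.6}$$
$$ps^{-2}J(t)=A_J+U(t)+N_*(t)+o(U(t)+N_1(t)), \tag{A.7}$$
*where $A_J$ does not depend on $t$. Apart from the event in (C4), the exceptional probability is $O(n^{-c})$.*

*Proof.* Work on the events in (C4) and Lemma A.1(d). A training entry removed at a threshold $t\ge T$ has $|\hat Z_{1e}|\ge c\ell^3$, whereas $|\hat Z_{1e}-\hat Z_{2e}|\le C\ell^2$. Its removal therefore increases $J$. The same argument applies to $L$.

For $t\le T$, all strong entries are retained. Up to a constant, $ps^{-2}J(t)$ equals
$$\sum_{\rm weak}\hat Z_{1e}(\hat Z_{1e}-2\hat Z_{2e})\,I\big(|\hat Z_{1e}|>t\sqrt{\hat q_j\hat q_k}\big). \tag{A.8}$$

Take a grid of mesh $\delta=\exp(-\sqrt\ell)$ on $[0,T]$. Given $t$, let $t'$ be the largest grid point not exceeding it, and put $\tau=\tau_e(t')$. Define two functions that are piecewise linear in $|z|$:

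- $\varphi_e(z)$ is 0 for $|z|\le\tau$ and 1 for $|z|\ge\tau+\delta$;
- $\eta_e(z)$ is 1 for $\big||z|-\tau\big|\le3M\delta$ and 0 for $\big||z|-\tau\big|\ge4M\delta$.

By (C4), the indicator in (A.8) equals $\varphi_e(Z_{1e})$ unless $\eta_e(Z_{1e})=1$. Hence (A.8) differs from $\sum Z_{1e}(Z_{1e}-2Z_{2e})\varphi_e(Z_{1e})$ by at most
$$C\ell^8\sum\eta_e(Z_{1e})+n^{-c}\sum\varphi_e(Z_{1e}).$$

Apply Lemma A.2(b) to these three sums at each of the $n^{o(1)}$ grid points, with $z_e=(\tau-4M\delta)_+$. To meet the support condition, multiply by a Lipschitz cutoff equal to one on $[-\ell^5/2,\ell^5/2]$. This leaves the observed sums unchanged and has a negligible effect on the Gaussian expectations.

By Mills' ratio, $P(|G_{1e}|>z)$ has logarithmic derivative $O(\ell^4)$ for $0\le z\le CT$. Therefore
$$P(|G_{1e}|>z_e)\le2P(|G_{1e}|>\tau_e(t)),$$
and the probability that $\eta_e(G_{1e})>0$ is at most $C\ell^4\delta P(|G_{1e}|>\tau_e(t))$. The latter bound also lets us replace $\varphi_e$ by $I(|z|>\tau_e(t))$ in the Gaussian expectation.

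Now $z\{z-2\psi_e(z)\}=\lambda_ez^2-(1+\lambda_e)\theta_ez$ and $\ell^{12}\delta\to0$. Using Lemma A.3(a), we obtain
$$ps^{-2}J(t)=\text{const}+\sum_{\rm weak}R_{\lambda_e}(\tau_e(t))+o\Big(p+\sum_{\rm weak}R_1(\tau_e(t))\Big),$$
where the risks have parameters $(\theta_e,v_{1e})$.

For $t\ge t_0$, apply Lemma A.3(c) with $\tau_0=\tau_e(t_0)$. Then use Lemma A.3(d) to replace $v_{1e}$ by $v_{0e}$ in $B$. This is allowed because $1/\ell=O(\tau_e(t)^{-1/3})$. The result is (A.7), with a change of $O(\zeta p^2)$ in the constant. For $t\le t_0$, Lemma A.3(b) and (A.5) give (A.7) with the same $A_J$.

Finally, a weak pair contributes $\theta_e^2+\hat Z_{0e}(\hat Z_{0e}-2\theta_e)I(\text{retained})$ to $ps^{-2}L(t)$. The same argument applies with $\lambda=1$ and $v_{0e}$, and no constant is discarded. Lemma A.2(a) handles the strong pairs. This proves (A.6). ∎

**Proof of Theorem 3.1.** By Lemma A.4, $\hat t\le T$, and it suffices to minimize $L$ over $[0,T]$. We have $N_0(0)\asymp p^2$ and $U(t_0)+N_0(t_0)=o(p^2)$. The first assertion now follows from (A.6).

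We prove (i) under the weaker hypothesis
$$N_*(t)\ge cN_1(t)-o(p)\qquad\text{uniformly in }t\le T. \tag{A.9}$$
This holds in case (i), because then $\lambda_e\ge c$.

For $t_0\le t\le T$, put $t^+=(t+t^{-1/2})\wedge T$. For $t<t_0$, put $t^+=t_0^+$. We claim that, uniformly in $t\le T$,
$$U(t^+)\le U(t)+o(U(t)+N_0(t)),\qquad N_1(t^+)=o(U(t)+N_0(t)). \tag{A.10}$$

First let $t\ge t_0$. The first relation follows from Lemma A.3(d). If $t\le\ell^{3/5}$, then $t/\ell=o(t^{-1/2})$, so
$$t^+/v_{1e}\ge(t+t^{-1/2}/2)/v_{0e}.$$
Since $\Psi(x+cx^{-1/2})/\Psi(x)\to0$ as $x\to\infty$, this gives $N_1(t^+)=o(N_0(t))$. If $t>\ell^{3/5}$, then $N_1(t^+)\le Cp^2\exp(-c\ell^{6/5})=o(1)$. For $t<t_0$, apply these conclusions at $t_0$ and use (A.5). This proves (A.10).

For every $t\le T$, the definition of $\hat t$ gives a split $m$ with $J_m(\hat t)\le J_m(t^+)$. By (A.7), (A.9) and (A.10),
$$(1-o(1))U(\hat t)+(c-o(1))N_1(\hat t)\le U(t)+o(U(t)+N_0(t)).$$
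Taking $t=\hat t$ shows that $N_0(\hat t)\le N_1(\hat t)=o(U(\hat t))$. For arbitrary $t$, the same display then gives
$$U(\hat t)+N_0(\hat t)\le(1+o(1))\{U(t)+N_0(t)\}.$$
By (A.6), $\hat t$ is efficient.

In case (ii), $\lambda_e\le-c$ for all but $o(p^2)$ pairs. Fix $\epsilon>0$. For $\epsilon\le t\le T$,
$$N_*(t)-N_*(0)=\sum_{\rm weak}(-\lambda_e)v_{1e}^2\{1-\Psi(\tau_e(t)/v_{1e})\}\ge c_\epsilon p^2 .$$
Since $U(0)=o(p^2)$ and $N_1\le Cp^2$, (A.7) gives $J_m(t)>J_m(0)$ for every split. Thus $\hat t\to0$ in probability, and (A.6) gives $L(\hat t)/L(0)\to1$.

When $\hat t\le\epsilon$, every removed entry is weak and has $|Z_{0e}|\le C\epsilon$. Lemma A.2(b), applied to a fixed Lipschitz majorant of the indicator of this interval, bounds their number by $C\epsilon p^2+o(p^2)$. ∎

When (C4) holds trivially, all exceptional probabilities in this proof are $O(n^{-c})$. The conclusions then hold simultaneously for $n^{o(1)}$ weight vectors that satisfy the hypotheses uniformly.

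**Proof of Corollary 3.1.** In model (2.1), put $P=\Sigma(u_i)^{1/2}\Sigma(u_{i'})^{1/2}$. Wick's formula gives
$$\gamma_e(i,i')=r_{i-i'}^2(P_{jj}P_{kk}+P_{jk}P_{kj}). \tag{A.11}$$
The bracket is the covariance that would arise if $\varepsilon_i=\varepsilon_{i'}$. It is therefore at most $\{\gamma_e(i,i)\gamma_e(i',i')\}^{1/2}$ in absolute value. Using $2|zz'|\le z^2+z'^2$, we get $\nu_e\le1+\Lambda$ when $b=1$. This proves (i).

In (ii), the bracket does not depend on $i,i'$. For fixed $k$, the condition on the weights gives $\sum_iw_iw_{i+k}=(1+o(1))s^2$. The part of this sum within blocks is $\{(1-|k|/b)_++o(1)\}s^2$. Dominated convergence gives $\nu_e\to\nu(b)$, uniformly in $e$.

For (iii), let $Y_g$ be the sum of $s^{-1}w_ix_{ij}x_{ik}$ over block $g$. Then
$$\operatorname{var}\Big(\sum Y_g\Big)+\operatorname{var}\Big(\sum(-1)^gY_g\Big)=2d_e+2\sum_{g\ne g',\ g-g'\text{ even}}\operatorname{cov}(Y_g,Y_{g'}).$$
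The second variance is at least $M^{-2}$ by (A.2). The last sum involves only $|i-i'|>b$. Since $|\gamma_e(i,i')|\le2\|\operatorname{cov}(x_i,x_{i'})\|_{\max}^2$, that sum is at most $1/(4M^2)$. Hence $\nu_e\le2-1/(4M^4)$. ∎

**Proof of Theorem 3.2.** Condition (C3) holds, and $U(t)=p^{1+o(1)}$ uniformly in $t\le T$. Taking $t=T$ in (A.6) shows that $ps^{-2}\inf_tL(t)=p^{1+o_p(1)}$.

By (A.11), the weak pairs within the persistent group have $v_{ae}^2\to\nu$ and $\lambda_e\to(2-\nu)/\nu<0$. All other weak pairs have $v_{ae}^2\to1$ and $\lambda_e=1$. Split $N_a=Q_a+P_a$ into these two parts, in that order, and write $t^2=2x\log p$. Uniformly for bounded $x$,
$$Q_a=p^{2\alpha-x/\nu+o(1)},\qquad P_a=p^{2-x+o(1)},\qquad N_*=P_1-\{1-2/\nu+o(1)\}Q_1 .$$
The two exponents cross at $x_*=2(1-\alpha)\nu/(\nu-1)$, and
$$1-x_*=2\nu(\alpha-\alpha_*)/(\nu-1).$$

Suppose that $\alpha<\alpha_*$, so $x_*>1$. Choose $x_1<x_*$ with $2\alpha-x_1/\nu<1$. Then $Q_1=o(P_1)$ for $x\le x_1$, and by monotonicity $Q_1=o(p)$ for $x\ge x_1$. Thus (A.9) holds and $\hat t$ is efficient.

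Suppose that $\alpha>\alpha_*$, so $x_*<1$, and fix a small $\epsilon>0$. By (A.7), for every split the quantity $ps^{-2}J-A_J$ has three properties:

- it is positive for $x\le x_*-\epsilon$;
- it equals $-p^{2-x_*-\epsilon/\nu+o(1)}$ at $x=x_*+\epsilon$;
- it is at least $-p^{2-x_*-2\epsilon/\nu+o(1)}$ for $x\ge x_*+2\epsilon$.

Hence $\hat t^2/(2\log p)\to x_*$ in probability. By (A.6), $ps^{-2}L(\hat t)=p^{2-x_*+o_p(1)}$. ∎

**Proof of Theorem 3.3.** *Step 1: the weights.* Write $V=V(h)$. Uniformly in $u$, the expectations of $K((u_1-u)/h)$ and of its square are of order $h\wedge1$. Thus $V(h,u)\asymp V\asymp1/(h\wedge1)$.

Let $K_i=K((u_i-u)/h)$. The sums $\sum K_i$, $\sum K_i^2$ and $\sum_{i\ne i'}K_iK_{i'}r_{i-i'}^2$ have bounded differences as functions of the covariates. Except with negligible probability, each is within $\sqrt n\,\ell$ of its mean. Since $h\ge n^{-1/3}$, we obtain
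$$ns^2=(1+o(1))V(h,u),\qquad \max w_i\le CV/n,\qquad n\sum_{i\ne i'}w_iw_{i'}r_{i-i'}^2=\Lambda+o(V). \tag{A.12}$$

Conditioning on $u_i$ gives the same statements for row $i$ of $W$. Average them over the rows and apply Hoeffding's inequality to $n^{-1}\sum_iV(h,u_i)$. This gives
$$\|W\|_{HS}^2=(1+o(1))V,\qquad \sum_{i\ne i'}(W^TW)_{ii'}r_{i-i'}^2=\Lambda+o(V).$$
We also have
$$\sum_{i\ne i'}W_{ii'}r_{i-i'}^2=\Lambda+o(V).$$
To see this, replace each denominator of $W$ by its conditional mean. The resulting sum has mean $\Lambda+o(1)$ and differences bounded by $CV/n$. Finally, symmetry of $K$ shows that the column sums of $W$ are bounded.

Fix covariates for which these statements hold for all bandwidths under consideration. Conditions (C1)–(C4) then hold uniformly after enlarging the constant in them. In particular, $\zeta\le M/(ps)\le M\sqrt n/p$.

*Step 2: the inflation factors.* Put $\Gamma=s^{-2}\sum_{i\ne i'}w_iw_{i'}r_{i-i'}^2$, so that $\Gamma=\Lambda/V(h,u)+o(1)$. Unit variances give $d_e\ge1$ and $|\gamma_e(i,i')|\le2r_{i-i'}^2$. Hence $\nu_e\le1+2\Gamma$, which is below $3/2$ for small $h$. Together with Corollary 3.1(i) and the remark after the proof of Theorem 3.1, this proves (i).

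The matrix $P$ in (A.11) satisfies $1-\omega/2\le P_{jj}\le1$ and $|P_{jj}|\le 1$, since the columns of $\Sigma(\cdot)^{1/2}$ are unit vectors. Therefore $P_{jj}P_{kk}$ and $(\operatorname{tr}P/p)^2$ lie in $[1-\omega,1]$.

Also $\sum_{j,k}|P_{jk}P_{kj}|\le M^2p$. By Markov's inequality over the pairs, the contribution of $P_{jk}P_{kj}$ to $d_e$ and $d_e\nu_e$ is at most $p^{-1/2}$ for all but $O(p^{3/2})$ pairs. For the remaining pairs,
$$d_e=1+o(1),\qquad (1-\omega)\Gamma-o(1)\le\nu_e-1\le\Gamma+o(1). \tag{A.13}$$

*Step 3: the selected bandwidth.* Let $H=W^TW-W-W^T$. Up to a term not depending on $h$, $\mathrm{CV}(h)$ equals $(p/n)F(h)$, where
$$F(h)=p^{-2}\sum_{i,i'}H_{ii'}(x_i^Tx_{i'})^2 .$$
By Step 1, $|H_{ii'}|\le CV/n$ and $\sum_{i'}|H_{ii'}|\le C$.

The gradient of $F$ in $x_i$ is $4p^{-2}(\sum_{i'}H_{ii'}x_{i'}x_{i'}^T)x_i$. Apply (A.3) with $D=\operatorname{diag}(|H_{ii'}|^{1/2})_{i'}$. Every fixed $L^k$ norm of the spectral norm of the bracket is then $O(1+pV/n)$. The Poincaré inequality gives
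$$\operatorname{var}F(h)\le Cnp^{-3}(1+pV/n)^2\le CV^2/n .$$
Thus $F(h)=EF(h)+o_p(V)$, uniformly over $\mathcal H$.

Wick's formula gives
$$E(x_i^Tx_{i'})^2=\operatorname{tr}\{\Sigma(u_i)\Sigma(u_{i'})\}+r_{i-i'}^2\{(\operatorname{tr}P)^2+\operatorname{tr}P^2\}.$$
We evaluate the contribution of each term to $EF(h)$.

- Up to a constant not depending on $h$, the first contributes $p^{-1}\sum_i\|\sum_{i'}W_{ii'}\Sigma(u_{i'})-\Sigma(u_i)\|_F^2$. This lies in $[0,4M\omega n/p]$.
- By Steps 1 and 2, the second contributes $V-\Lambda+o(V)$ plus a number in $[-\Lambda\omega,2\Lambda\omega]$.
- The third contributes $O(V/p)$.

Since $F(\hat h)\le F(\infty)$ and $V(\infty)=1$, part (ii) follows.

*Step 4: collapse.* The function $V(h)$ is continuous, exceeds one for finite $h$, and diverges as $h\to0$. Also, $\sup_uV(h,u)\to1$ as $h\to\infty$.

By (ii), taking $\omega(1+n/p)$ small enough therefore forces $V(\hat h,u)$ to be as close to one as desired, with probability tending to one. For $\Lambda>1$, (A.13) then gives $\nu_e\ge2+c$ for all but $o(p^2)$ pairs. Theorem 3.1(ii), applied simultaneously to the relevant bandwidths, proves (iii).

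If $\omega(1+n/p)\to0$, then $ns^2\to1$, and $v_{0e}^2\to1+\Lambda$ for all but $o(p^2)$ pairs. By (A.6), $L(\hat t)=(1+o_p(1))(1+\Lambda)p/n$. Since $\|\bar\Sigma-\Sigma(u)\|_F^2\le4M\omega=o(p/n)$, the first claim in (iv) follows.

For the second claim, consider $s^{-2}\sum_iw_i^2x_{ij}^2x_{ik}^2$. Its variance is $O(s^2)$ by the Poincaré inequality. Its mean exceeds one by an amount whose average over the pairs is $O(1/p)$. The average of $E\hat\sigma_{jk}^2$ is $O(1/p+s^2)$. By the Cauchy–Schwarz inequality,
$$p^{-2}\sum_{j,k}\Big|s^{-2}\sum_iw_i^2(x_{ij}x_{ik}-\hat\sigma_{jk})^2-1\Big|$$
has expectation $O(n^{-c})$. It is therefore $o_p(1)$ uniformly over $\mathcal H$.

Almost all pairs are retained, so $\hat\beta^2=(1+o_p(1))p/n$. Both $\hat m$ and $\|\Sigma(u)\|_F$ are $O_p(1)$. When $p/n\to\infty$, it follows that $\hat\alpha^2=(1+o_p(1))(1+\Lambda)p/n$ and
$$\|\hat\Sigma^{(st)}-\Sigma(u)\|_F=\frac{\hat\alpha^3}{\hat\alpha^2+\hat\beta^2}+O_p(1).$$
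This proves (iv). ∎

**Verification of (C4).** Assume (C1), (C2) and $\max_i\sum_{i'}\|\operatorname{cov}(x_i,x_{i'})\|_{\max}\le C$. Let $\hat\mu(u_i)=\sum_{i'}H_{ii'}y_{i'}$, where now $H$ is a stochastic matrix independent of the errors. Suppose that its entries are at most $\beta^2$ and that each coordinate of the bias is at most $\beta$ in absolute value, with $\beta=n^{-1/3+o(1)}$. This covers uniformly Lipschitz means, a regular design and a compactly supported kernel with bandwidth of order $n^{-1/3}$.

An entry of $\hat\Sigma_a-S_a$ consists of three kinds of terms. Except with negligible probability, they satisfy the following bounds.

- The weighted product of two mean errors is $O(\beta^2\ell^2)$.
- The products of $x$ with the bias are Gaussian with standard deviation $O(s\beta\ell)$, and so are $O(s\beta\ell^2)$.
- The products of $x$ with $Hx$ are quadratic forms with mean $O(\beta^2)$ and Hilbert–Schmidt norm $O(s\beta\ell)$. They are therefore $O(\beta^2+s\beta\ell^3)$.

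Since $s\ge n^{-1/2}$, the total is at most $sn^{-1/6+o(1)}$. If $\hat q_j$ is a kernel estimator whose weights also satisfy (C2), take $q_j$ to be the corresponding weighted average of $\sigma_{jj}(u_i)$. The bound just proved and Lemma A.1(d), which does not use (C3), give the remaining part of (C4) after enlarging $M$.
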